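# OPTIMAL VELOCITY CONVERGENCE OF UNSTABILIZED EQUAL ORDER ELEMENTS ON PLANAR POISSON–DELAUNAY MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stokes and Oseen equations on a square with homogeneous no-slip conditions. The mesh is the Delaunay triangulation of a Poisson sample of intensity $h^{-2}$ together with equally spaced boundary nodes. For solutions in $H^{k+1}\times H^k$, we prove that the unstabilized pair $P_k$–$P_k$ has root mean square velocity error $O(h^k)$ in the energy norm, for every $k\ge1$. The same holds for the Scott–Vogelius pair with $k\ge2$. The elementwise projection of the pressure converges with the same order in $L^r$, $1<r<2$, outside a random set of small area. For $P_1$–$P_1$ this happens although the discrete inf-sup constant tends to zero in probability, even after all spurious modes are removed.

2020 *Mathematics Subject Classification.* 65N30, 65N12, 65N15, 60D05, 41A15.

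*Key words and phrases.* Equal order elements, unstable pairs, saddle point systems, random meshes, percolation.

## 1. Introduction

We are concerned with Stokes and Oseen discretizations that use continuous piecewise polynomials of the same degree for velocity and pressure, with no stabilizing term. The lowest order pair, $P_1$–$P_1$, is a standard example of the failure of the Ladyzhenskaya–Babuška–Brezzi (LBB) condition [10, Chapter 53]. Bacuta, McCracken and Shu [3] nevertheless computed with it. Their Uzawa iteration keeps the pressure in the range of the discrete divergence, so with suitable fixed parameters it converges on every mesh. They left the accuracy of its limit to further assumptions on the spaces, and in their experiments they stopped the iteration when it stagnated. Some assumption is needed: on certain shape regular meshes the discrete velocity tends to zero whatever the data (Remark 6.2). The question is what happens on a typical unstructured mesh.

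We answer it for the Delaunay triangulation of a Poisson sample in a square. For sufficiently smooth solutions, the velocity of every equal order pair converges at the optimal rate in mean square (Theorem 2.1). The mesh is used exactly as sampled. It is not uniformly shape regular, and $P_1$–$P_1$ is not uniformly stable on it (Proposition 6.1).

Known ways of using unstable pairs add a stabilizing term [8], enlarge the spaces during the Uzawa iteration [4, 5], or exploit a special mesh structure [2, 17, 18]. The Scott–Vogelius pair is stable for $k\ge4$ on shape regular meshes without nearly singular vertices [15, 19], and for $k=3$ under additional conditions on the mesh [14]. Our main interest is therefore in low degrees. For $k=2$ the result implies that $C^1$ cubic splines approximate clamped functions to full order on these random meshes, whereas they lose an order on the three direction mesh [7]. We know of no published convergence theorem for unstabilized $P_1$–$P_1$, or for the quadratic pairs, on Poisson–Delaunay meshes.

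The proof rests on two facts. A theorem of Billera [6], which uses work of Whiteley [22], excludes compactly supported piecewise polynomial pressure modes on generic planar meshes. Also, certain small clusters of nodes force a mode to be locally constant while leaving the equations around them intact. A Poisson sample contains such clusters with positive density. Each closed layer of the mesh therefore removes, on average, a fixed fraction of the modes that could cross it.

The use of rare local modifications is borrowed from percolation theory [1, 9], as is the block argument [12]. Passing from local kernels to local estimates is the idea of the macroelement technique [21]. Making test functions polynomial near defects is a device familiar from homogenization [16].

The remaining sections are arranged as follows. Section 2 describes the discretization and states the main theorem. Section 3 contains the deterministic results on pressure modes, and Section 4 the probabilistic ones. The error estimates are proved in Section 5. Section 6 shows that they do not come from LBB stability.

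## 2. Notation and Discretization

Let $\Omega=(0,1)^2$ and $\mathbf V=H_0^1(\Omega)^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_j$, $|\cdot|_j$ for the $H^j$ norm and seminorm. Let $b(\mathbf v,q)=-(\operatorname{div}\mathbf v,q)$, and let $a$ be a bilinear form on $\mathbf V$, not necessarily symmetric, with

$$|a(\mathbf u,\mathbf v)|\le M_a|\mathbf u|_1|\mathbf v|_1,\qquad a(\mathbf v,\mathbf v)\ge|\mathbf v|_1^2. \tag{2.1}$$

This includes the Stokes form and the antisymmetrized Oseen form used in [3]. Given $\mathbf f\in\mathbf V^*$, let $(\mathbf u,p)\in\mathbf V\times L_0^2(\Omega)$ solve

$$a(\mathbf u,\mathbf v)+b(\mathbf v,p)=\langle\mathbf f,\mathbf v\rangle\quad\text{for all }\mathbf v\in\mathbf V,\qquad \operatorname{div}\mathbf u=0. \tag{2.2}$$

The data are deterministic.

Let $h=1/n$ with $n$ a positive integer. The nodes are the $4n$ points of $\partial\Omega\cap h\mathbb Z^2$ and the points of a Poisson process of intensity $h^{-2}$ in $\Omega$. Let $\mathcal T_h$ be their Delaunay triangulation. Almost surely, ties involve only boundary nodes. We resolve them by triangulating each Delaunay cell from its lexicographically first vertex.

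Let $\mathbf V_h\subset\mathbf V$ consist of the continuous piecewise polynomial fields of degree $k$. The pressure space $Q_h$ is one of the following.

- **(EO)** Continuous piecewise polynomials of degree $k$, with $k\ge1$.
- **(SV)** Discontinuous piecewise polynomials of degree $k-1$, with $k\ge2$.

The discrete problem is to find $(\mathbf u_h,p_h)\in\mathbf V_h\times Q_h$ such that

$$\begin{aligned}a(\mathbf u_h,\mathbf v)+b(\mathbf v,p_h)&=\langle\mathbf f,\mathbf v\rangle&&\text{for all }\mathbf v\in\mathbf V_h,\\ b(\mathbf u_h,q)&=0&&\text{for all }q\in Q_h.\end{aligned} \tag{2.3}$$

Denote by $\mathbf V_{h,0}$ the subspace of $\mathbf V_h$ defined by the second equation. By (2.1), the problem has a solution and $\mathbf u_h$ is unique. The pressure becomes unique when restricted to $R_h\operatorname{div}\mathbf V_h$, where $R_h$ is the $L^2$ projection onto $Q_h$. That solution is the limit of the algorithm NSUM-h of [3]. A bar, as in $\bar q$, denotes the elementwise $L^2$ projection onto polynomials of degree $k-1$.

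**Theorem 2.1.** *Assume* (2.1), *and let $Q_h$ be given by* (EO) *or* (SV). *Suppose that the solution of* (2.2) *satisfies $\mathbf u\in H^{k+1}(\Omega)^2$ and $p\in H^k(\Omega)$.*

(i) *There is a constant $C=C(k,M_a)$ such that*

$$\big(\mathbb E\,|\mathbf u-\mathbf u_h|_1^2\big)^{1/2}\le Ch^k\big(\|\mathbf u\|_{k+1}+\|p\|_k\big). \tag{2.4}$$

*For* (SV), *the term $\|p\|_k$ can be omitted.*

(ii) *Let $\varepsilon>0$ and $1<r<2$. There are sets $\Omega_h\subset\Omega$, determined by the mesh, $k$ and $\varepsilon$, and a constant $C=C(k,M_a,\varepsilon,r)$, such that $\mathbb E|\Omega\setminus\Omega_h|\le\varepsilon+Ch$ and, for any measurable choice of $p_h$,*

$$\mathbb E\inf_{c\in\mathbb R}\|p-\bar p_h-c\|_{L^r(\Omega_h)}\le Ch^k\big(\|\mathbf u\|_{k+1}+\|p\|_k\big). \tag{2.5}$$

In the proofs we usually dilate by $n$. The domain becomes $\Omega^n=(0,n)^2$, the intensity becomes one, and the boundary nodes have integer coordinates. The constants $C,c>0$ never depend on $n$.

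For $x\in\overline{\Omega^n}$, let $\varrho(x)$ be the supremum of $\operatorname{diam}(\Delta\cap\Omega^n)$ over open discs $\Delta$ that contain no node and satisfy $x\in\overline\Delta$. It bounds the diameter of every triangle containing $x$.

**Lemma 2.2.** *For every unit square $S\subset\overline{\Omega^n}$, we have $\mathbb P(\sup_S\varrho>t)\le Ce^{-ct^2}$. Whether $\varrho\le t$ on a given set, and in that case which triangles meet the set, is determined by the nodes within distance $2t$ of it.*

*Proof.* A disc without nodes cuts each side of $\Omega^n$ in a chord of length at most one. If its intersection with $\Omega^n$ has diameter greater than $t\ge10$, it protrudes by at most $1/2$. Thus $\varrho(x)>t$ yields an empty disc of radius $t/4$ inside $\Omega^n$, within distance $t$ of $x$. For $x\in S$, this disc contains one of a bounded number of fixed squares of side $t/8$. This proves the tail bound. For the second claim, a disc witnessing $\varrho(x)>t$ can be shrunk towards $x$ until its intersection with $\Omega^n$ has diameter between $t$ and $2t$. □

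The lemma also holds in a half-plane with boundary nodes at the integers.

## 3. Local Pressure Modes

A *configuration* $X$ is either a finite planar set, or the boundary nodes $\mathbb Z\times\{0\}$ together with a Poisson sample in the upper half-plane and finitely many added points. Points other than these boundary nodes are *free*. We call $X$ *generic* if the coordinates of its free points are algebraically independent over $\mathbb Q$. Poisson samples are almost surely generic.

Each configuration carries its Delaunay triangulation. We denote the star of a vertex $x$ by $\omega_x$ and its hat function by $\varphi_x$. Let $Q(X)$ be the continuous piecewise linears if $k=1$, and the discontinuous piecewise polynomials of degree $k-1$ if $k\ge2$. For an interior vertex $x$, let $\mathbf V_x$ be the continuous piecewise polynomial fields of degree $k$ supported in $\omega_x$.

We say that $q\in Q(X)$ is *balanced* at $x$ if $(q,\operatorname{div}\mathbf v)=0$ for all $\mathbf v\in\mathbf V_x$. This condition depends only on $\bar q$. For $k=1$, with the neighbors $y_i$ of $x$ in cyclic order, it reads

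$$\sum_i q(y_i)\,(y_{i+1}-y_{i-1})=0. \tag{3.1}$$

Indeed, $\int q\nabla\varphi_x=-\frac13\int_{\partial\omega_x}q\,\mathbf n$. We say that $q$ is *flat* on a set if $\bar q$ is locally constant near that set. Flatness at a vertex $x$ means that $\bar q$ is constant on $\omega_x$.

Billera's theorem [6] concerns a triangulated disc with generic vertices, having $f_2$ triangles, $f_1$ interior edges and $f_0$ interior vertices. It states that the $C^1$ splines of degree $d\ge2$ form a space of dimension

$$\tbinom{d+2}{2}f_2-(2d+1)f_1+3f_0 .$$

For $d=k+1$, their curls are exactly the divergence free continuous fields of degree $k$. If there are $g$ boundary vertices, then $f_2=2f_0+g-2$ and $f_1=3f_0+g-3$, and the scalar Lagrange space has dimension $k^2f_0+\binom{k+1}2g-k^2+1$. Hence the divergence has rank $\binom{k+1}2f_2$. In other words, without boundary conditions it maps onto all piecewise polynomials of degree $k-1$.

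**Lemma 3.1.** *Let $X$ be finite and generic, and let $U$ be a set of interior vertices. Suppose that $q\in Q(X)$ is balanced at every vertex of $U$, and flat at every vertex of $U$ that has a neighbor outside $U$. Then $q$ is flat on $U$.*

*Proof.* Let $O$ be the union of the open stars of the vertices of $U$. On $O$, the distribution $\nabla\bar q$ is supported in the union of the closed simplices whose vertices all belong to $U$. This union is compact in $O$. The extension of $\nabla\bar q$ by zero is therefore curl free in the plane. It equals $\nabla\sigma$, where $\sigma$ is a piecewise polynomial of degree $k-1$ that vanishes outside the convex hull of $X$.

The function $\sigma-\bar q$ is constant on $\omega_x$ for $x\in U$. On all other stars $\sigma$ is constant, and on the stars of boundary vertices it is zero. Thus $\sigma$ is orthogonal to the divergence of every Lagrange basis field, including those on the boundary. Surjectivity gives $\sigma=0$. □

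**Lemma 3.2.** *Let $X$ be generic and let $q$ be balanced at $x$. Suppose that $q$ equals one constant on $\omega_x$, except possibly on $j\le3$ consecutive triangles $T_i=[x,y_{i-1},y_i]$, $1\le i\le j$, which do not exhaust $\omega_x$. If $y_0$ and $y_j$ are free, then $q$ is constant on $\omega_x$.*

*Proof.* We may take the constant to be zero. If $k=1$, at most two nodal values are unknown. Their coefficients in (3.1) are $y_2-y_0$ and, for $j=3$, $y_3-y_1$. These are linearly independent, so the values vanish.

Let $k\ge2$. Test with $\varphi_x\varphi_{y_0}\mathbf w$, where $\mathbf w\in P_{k-2}^2$. In the affine coordinates $\xi=\varphi_x$, $\zeta=\varphi_{y_0}$ on $T_1$, the divergences of these fields span $\xi P_{k-2}+\zeta P_{k-2}$. This is the subspace of $P_{k-1}$ vanishing at $y_1$. Arguing in the same way on $T_j$, we obtain numbers $\mu,\mu'$ with

$$\int_{T_1}qg=\mu\,g(y_1),\qquad \int_{T_j}qg=\mu'g(y_{j-1})\qquad\text{for all }g\in P_{k-1}.$$

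If $j=1$, this gives $\mu=\mu'=0$.

If $j=2$, testing with $\varphi_x$ times constant vectors gives $\mu\nabla\varphi_x|_{T_1}+\mu'\nabla\varphi_x|_{T_2}=0$. These gradients are independent because $y_0,y_1,y_2$ are not collinear. Again $\mu=\mu'=0$.

If $j=3$, let $\lambda$ be the affine function equal to $\varphi_x$ on $T_2$. Choose an affine $g$ with $g(y_1)=1$ and $g(y_2)=0$, and test with

$$\mathbf v=\varphi_x\,(2g\operatorname{curl}\lambda+\lambda\operatorname{curl}g).$$

On $T_2$ this field is $\operatorname{curl}(\lambda^2g)$, so its divergence vanishes there. Its divergence on $T_3$ vanishes at $y_2$. Its divergence on $T_1$ at $y_1$ is $2\nabla\varphi_x|_{T_1}\cdot\operatorname{curl}\lambda\ne0$. Hence $\mu=0$. By symmetry $\mu'=0$, and the case $j=1$ applies. □

Next we describe how the mesh changes when a vertex is enlarged to a cluster. Let $K$ be a finite set containing the origin. The vertices of its convex hull are its *corners*. The normal cone at a corner $z$ is

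$$N_z=\{\xi:\ \xi\cdot(z-z')\ge0\text{ for all }z'\in K\},$$

and its opening is the exterior angle at $z$.

*Inserting* $x+\delta K$ at an interior vertex $x$ means passing to $X\cup(x+\delta K)$. The insertion is *local* if only $\omega_x$ is retriangulated, every triangle in it has a vertex in the cluster, and the Delaunay triangulation of the cluster is part of the new mesh. It is *tame* if, in addition, each corner has at most two neighbors outside the cluster.

**Lemma 3.3.** *Let $x$ be an interior vertex of a generic $X$. Let $\delta_i\to0$ and $K_i\to K$, where no three points of $K$ are collinear. Then the insertion of $x+\delta_iK_i$ is local for large $i$. The new circumdiscs accumulate only at discs through $x$, possibly of radius zero, with no point of $X$ in their interior. If $z_i\to z$ are corners and $x+\delta_iz_i$ is joined to $y\in X\setminus\{x\}$ for all $i$, then $x+N_z$ meets the Voronoi edge between $x$ and $y$.*

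*Proof.* The point $x$ lies outside the closed circumdiscs of the triangles not containing it, so these triangles persist. The circumdiscs of the cluster shrink to $x$, so its Delaunay triangles appear. A Delaunay triangle of the enlarged set with no vertex in the cluster was already a triangle of $X$. This proves that the insertion is local.

The new circumdiscs are empty and pass through points tending to $x$. They remain bounded because $x$ is interior to the convex hull of $X$. This proves the second claim.

Finally, let $o_i$ be the center of a new circumdisc through $x+\delta_iz_i$ and $y$. Any limit $o$ lies on the Voronoi edge between $x$ and $y$. For $z'\in K_i$ we have $|o_i-x-\delta_iz_i|^2\le|o_i-x-\delta_iz'|^2$. Expanding, dividing by $\delta_i$ and passing to the limit gives $o-x\in N_z$. □

Call a finite configuration $K$ *rigid* if every $q\in Q(K)$ that is balanced at all interior vertices is constant. Rigidity is invariant under translations and dilations. It is a maximal rank condition, so it persists in a neighborhood of a generic rigid configuration.

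**Lemma 3.4.** *For every $l\ge3$ there are generic rigid configurations with $l$ corners whose exterior angles are arbitrarily close to $2\pi/l$.*

*Proof.* For $l=3$, take $L$ large and consider

$$o=(0,0),\qquad z_\pm=L(\sqrt3,\pm1),\qquad x=(20,0),\qquad y_\pm=(19,\pm10).$$

Split the equilateral triangle $[o,z_+,z_-]$ at $x$, and split each triangle $[o,x,z_\pm]$ at $y_\pm$. This triangulation is strictly Delaunay. The local condition is automatic for edges at an interior vertex of degree three. The angles opposite $[o,x]$ are acute. The angles opposite $[x,z_\pm]$ tend to $60^\circ$ and $30^\circ+\arctan10<115^\circ$ as $L\to\infty$. Perturb the six points slightly to make them generic.

If $k=1$, equation (3.1) at $y_\pm$ gives $q(o)=q(x)=q(z_\pm)$. Subtract this value. The equation at $x$ then reads $q(y_-)(z_--o)=q(y_+)(z_+-o)$, so $q=0$.

If $k\ge2$, we use the following result [13]. On a triangle split at its barycenter, the divergence maps the continuous fields of degree $k$ with zero boundary values onto the piecewise polynomials of degree $k-1$ with mean zero. Being a rank statement, this also holds for a generic split point. Hence $q$ is constant on each $\omega_{y_\pm}$. Testing with $\varphi_o\varphi_x\mathbf n$, where $\mathbf n$ is normal to $[o,x]$, shows that the two constants agree. Lemma 3.2 at $x$ handles the last triangle.

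For the induction step, let $X$ be a generic perturbation of a regular $(l+1)$-gon and its center $x$. Insert at $x$ a very small rigid cluster with $l$ corners and nearly equal exterior angles, keeping the union generic. The Voronoi cell of $x$ has $l+1$ vertices, at angular distances close to $2\pi/(l+1)$. Each of the $l$ cones $x+N_z$ contains at least one of them, and none lies on the boundary of a cone. Thus one cone contains two, and the others contain one each.

By Lemma 3.3, one corner has at most three outside neighbors and the others have at most two. Let $q$ be balanced at all cluster points. It is constant on the hull of the cluster, by rigidity. Lemma 3.2 extends this constant to the stars of the nonexceptional corners. At the exceptional corner at most two consecutive triangles remain, and Lemma 3.2 applies again. The union is therefore rigid. □

**Lemma 3.5.** *Let a generic $X'$ arise from $X$ by a tame insertion of a rigid cluster at $x$. If $q\in Q(X')$ is balanced at all cluster points, then $q$ is constant on the original star $\omega_x$. In particular, $q\in Q(X)$, and $\bar q$ is the same for both meshes. Moreover, $q$ is balanced for $X$ at every vertex of $X$ at which it is balanced for $X'$.*

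*Proof.* By rigidity, $q$ is constant on the hull of the cluster. At each corner, at most three consecutive triangles lie outside this hull. By Lemma 3.2, $q$ equals a constant $c$ on all of $\omega_x$.

The last claim needs proof only at an interior neighbor $y$ of $x$. For each $\mathbf v\in\mathbf V_y$ on the original mesh, copying nodal values gives a field $\mathbf v'\in\mathbf V_y$ on the new mesh that agrees with $\mathbf v$ outside $\omega_x$. Then $(q-c,\operatorname{div}\mathbf v)=(q-c,\operatorname{div}\mathbf v')=0$. □

For $\alpha>0$, Lemma 3.4 provides a compact family $\mathcal K(\alpha)$ of rigid sets of one cardinality, with no three points collinear and all exterior angles smaller than $\alpha$. We take them inside the unit disc, with the origin as leftmost point, and let the coordinates of the other points range over a small closed ball. Lemma 3.3 and compactness give the following.

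**Corollary 3.6.** *Let $x$ be an interior vertex of a generic configuration. If every edge of its Voronoi cell subtends an angle greater than $\alpha$ at $x$, then for all small $\delta$ the insertion of $x+\delta K$ is tame for every $K\in\mathcal K(\alpha)$.*

## 4. A Dimension Reduction Estimate

We will use the following elementary bound twice. Suppose that each cell of a rectangular grid is bad with probability at most $\varepsilon_0$, and that this is decided by the Poisson points within a bounded number of cells. Selecting well separated cells gives

$$\mathbb P(i\text{ given cells are all bad})\le\varepsilon_0^{\,c_0i}, \tag{4.1}$$

where $c_0>0$ depends only on that number.

Let $B_s=[-s,s]^2$.

**Theorem 4.1.** *Let $\eta$ be a Poisson process of intensity one in $B_{4s}$. With probability at least $1-Ce^{-cs}$, both of the following hold.*

(a) *The set $\eta$ meets every disc of radius $s/20$ contained in $B_{4s}$.*

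(b) *Every $q\in Q(\eta)$ that is balanced at all points of $\eta\cap B_{2s}$ is flat on $B_s$.*

Under (a), the triangles meeting $B_{3s}$ are unaffected by nodes outside $B_{4s}$. The theorem can therefore be applied inside a larger mesh.

*Proof.* Statement (a) fails with probability at most $Ce^{-cs^2}$. For (b) we use constants $\ell,N,\alpha,\delta$, chosen in Step 2, with $\delta\le\ell/20$. We may assume that $s$ is large in terms of them.

*Step 1. Removing clusters.* A *plug* in a configuration is a subset $x+\delta K$ with $K\in\mathcal K(\alpha)$. Its leftmost point $x$ is its *base*. An interior vertex $x$ is *admissible* if:

1. no plug has its base within distance $\ell$ of $x$;
2. no other point lies within distance $4\delta$ of $x$;
3. for every $K\in\mathcal K(\alpha)$, the insertion of $x+\delta K$ is tame, and the circumdiscs of both the old and the new triangles of $\omega_x$ lie within distance $\ell/4$ of $x$.

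Conditions 2 and 3 depend only on the points within distance $\ell/2$ of $x$. By condition 2, such an insertion creates exactly one new plug.

A plug is *removable* if deleting all its points except the base leaves the base admissible. Perform this deletion for all removable plugs of $\eta$. Call the result $\eta^*$, and let $A\subset\eta^*$ be the set of their bases.

The base of a removable plug is more than $\ell$ away from the base of any other plug. Removing or restoring it therefore does not change the status of the others. Consequently, $\eta$ corresponds bijectively to the following data: a configuration $\eta^*$ without removable plugs, a set $A$ of admissible points of $\eta^*$ at mutual distances greater than $\ell$, and a shape $K_x\in\mathcal K(\alpha)$ for each $x\in A$.

The Poisson law is proportional to Lebesgue measure on unordered finite sets, and translating a cluster has Jacobian one. Hence, for each allowed set $A_0$,

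$$\mathbb P(A=A_0\mid\eta^*)\ \text{ is proportional to }\ \lambda^{|A_0|}, \tag{4.2}$$

where $\lambda\in(0,\infty)$ is the measure of the family $\{\delta K\setminus\{0\}:K\in\mathcal K(\alpha)\}$.

*Step 2. Good cells.* Partition the plane into half-open squares of side $\ell$, and consider those contained in $B_{2s}$. Such a cell is *good* if:

- every disc of radius $\ell/20$ centered within distance $\ell$ of the cell meets $\eta^*$;
- at most $N$ points of $\eta^*$ lie within distance $\ell$ of the cell;
- all points of $\eta^*$ in the cell are admissible.

This is a property of $\eta^*$, and it is decided by the points of $\eta$ within distance $5\ell$ of the cell. Every edge of $\eta^*$ that meets a good cell is shorter than $\ell$.

The probability that a cell is bad can be made smaller than any $\varepsilon_0$. First choose $\ell$, and then $N$, so that $\eta$ satisfies the first two conditions with probability close to one. Next choose $\alpha$ so that, with probability close to one, all points of $\eta$ in the cell satisfy the hypothesis of Corollary 3.6. For almost every such sample and all small $\delta$, there is no plug near the cell, so $\eta^*=\eta$ there. Its points are then admissible by Lemma 3.3 and Corollary 3.6. It remains to choose $\delta$ small.

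Two cells are adjacent if their closures meet. Put $i=\lfloor s/(4\ell)\rfloor$. By (4.1), the probability that some path of $i$ distinct cells has at least $i/2$ bad cells is at most $Cs^2\,16^i\varepsilon_0^{c_0i/2}$. We fix $\varepsilon_0$ so that this is at most $Ce^{-cs}$.

From now on we condition on $\eta^*$. We assume that no such path exists, and that $\eta^*$ meets every disc of radius $s/10$ in $B_{4s}$. The latter follows from (a). It bounds by $s/5$ the diameters of the triangles meeting $B_{3s}$.

*Step 3. Layers.* For a cell $Z$, let $d(Z)$ be the least number of good cells on a path that starts at a cell meeting $B_{1.2s}$ and ends at $Z$, with both ends counted. Let $J$ be the largest even integer smaller than $i/2$. Then $J\ge cs$, and all cells with $d\le J$ lie in $B_{1.7s}$.

For $2\le j\le J$, let $Y_j$ be the set of points of $\eta^*$ in good cells with $d=j$. Let $U_j$ consist of $Y_j$ and the points in cells with $d<j$. The sets $U_j$ increase with $j$, and $U_2\supset\eta^*\cap B_{1.2s}$. Since $d$ changes by at most one between adjacent cells, $Y_j$ and $Y_{j'}$ are more than $\ell$ apart when $|j-j'|\ge2$.

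Every vertex of $U_j$ with a neighbor outside $U_j$ belongs to $Y_j$. To see this, note that a cell adjacent to one with $d<j$ either has $d<j$, or is good with $d=j$. An edge that leaves the cells with $d<j$ therefore meets a good cell, and so is shorter than $\ell$. Its endpoints lie in adjacent cells, and hence both belong to $U_j$.

*Step 4. Reducing the dimension.* Let $\mathcal S$ be the space of $q\in Q(\eta^*)$ that are balanced at all vertices in $B_{1.7s}$. By Lemma 3.1,

$$q\in\mathcal S\text{ is flat on }U_j\quad\text{if and only if it is flat on }Y_j. \tag{4.3}$$

For $j=J,J-2,\dots,2$, let $\mathcal S_j$ consist of the elements of $\mathcal S$ that are flat on $A\cap(Y_{j+2}\cup Y_{j+4}\cup\dots\cup Y_J)$. In particular, $\mathcal S_J=\mathcal S$. Let $D_j$ be the codimension in $\mathcal S_j$ of the elements that are flat on $U_j$. Good cells have boundedly many vertices, each of bounded degree. Thus (4.3) gives $D_J\le Cs^2$.

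Condition also on the intersections of $A$ with $Y_{j+2},Y_{j+4},\dots,Y_J$. This determines $\mathcal S_j$. By (4.3), we can choose $D_j$ independent linear functionals on $\mathcal S_j$, each of which is one of the conditions for flatness at a single vertex of $Y_j$. Their common kernel consists of the elements flat on $U_j$. Every chosen functional whose vertex belongs to $A$ vanishes on $\mathcal S_{j-2}$. If there are $\nu$ such functionals, then $D_{j-2}\le D_j-\nu$.

By (4.2), a point $x\in Y_j$ belongs to $A$ with probability at least

$$\theta=\lambda(1+\lambda)^{-N}>0,$$

whatever the part of $A$ at distance greater than $\ell$ from $x$. So the conditional expectation of $\nu$ is at least $\theta D_j$. Iterating, we obtain

$$\mathbb E(D_2\mid\eta^*)\le Cs^2(1-\theta)^{J/2-1}\le Ce^{-cs}.$$

Thus $D_2=0$ outside an event of probability $Ce^{-cs}$.

Finally, let $q$ be as in (b). Apply Lemma 3.5 successively to the removable plugs based in $B_{1.9s}$. On the stars of the vertices of $\eta^*$ in $B_{1.7s}$, the function $q$ then agrees with an element of $\mathcal S_2$. If $D_2=0$, it is flat at all vertices in $B_{1.2s}$. Their open stars cover $B_s$. □

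There are no equations at no-slip nodes, so modes may survive near the boundary. The next lemma will let us cut the boundary layer into short pieces.

**Lemma 4.2.** *Consider the Poisson mesh of the upper half-plane. Let $F_t$ be the event that every $q$ balanced at all free vertices in $[-t,t]\times[0,2t]$ is flat on $[0,1]\times[0,t]$. Then $\liminf\mathbb P(F_t)>0$ as the integer $t$ tends to infinity.*

*Proof.* Apply Theorem 4.1 with center $(0,y)$ and $s=y/5$, for every integer $y\ge H$. If $H\ge5$ is large, all the conclusions hold simultaneously with probability at least $1/2$. For such a sample, every $q$ as in the definition of $F_t$ is flat on $[0,1]\times[H,t]$.

List the finitely many free vertices of the triangles meeting $[0,1]\times[0,H]$. Insert a rigid cluster tamely at each of them in turn, choosing $\alpha$ and $\delta$ anew each time and keeping the configuration generic. Let $t$ be so large that $[-t,t]\times[0,2t]$ contains all the clusters, and let $q$ be balanced there for the enlarged configuration.

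Apply Lemma 3.5 in reverse order. It shows that $q$ is balanced there for the original sample, and is constant near each listed vertex. Every interior edge has a free endpoint, so $q$ is also flat on $[0,1]\times[0,H]$. The enlarged configuration therefore belongs to $F=\liminf_tF_t$. This remains true for almost every small displacement of the added points.

There are only countably many possibilities for the number $j$ of added points. For some $j$, with $\eta$ denoting the sample,

$$\int\mathbb P\big(\eta\cup\{x_1,\dots,x_j\}\in F\big)\,dx_1\cdots dx_j>0 .$$

Adding $j$ independent uniform points in a bounded region gives a law that is absolutely continuous with respect to the Poisson law. Hence $\mathbb P(F)>0$, and Fatou's lemma completes the proof. □

## 5. Error Estimates

We work on $\Omega^n$. Let $Q$ be the pressure space of Section 3 on its mesh, and put

$$\|q\|_*=\sup_{\mathbf v\in\mathbf V_h}\frac{(q,\operatorname{div}\mathbf v)}{|\mathbf v|_1}.$$

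Let $s$ be a large integer, let $t=\lfloor\sqrt s\rfloor$, and assume $n\ge s$. Divide $\Omega^n$ by a rectangular grid into closed *blocks* with integer sides between $s$ and $2s$. For a block $Z$, let $Z^\circ$ be its part at distance at least $t$ from $\partial\Omega^n$. A *gate* is a closed $1\times t$ rectangle in $Z$, with integer vertices, whose short side lies in the middle half of a side of $Z$ on $\partial\Omega^n$.

Define $\|q\|_{*,Z}$ like $\|q\|_*$, but with $\mathbf v$ restricted to the sum of the spaces $\mathbf V_x$ over the interior vertices within distance $s$ of $Z$. Given $\Lambda>0$, the block $Z$ is *good* if the following conditions hold.

**(G1)** Within distance $s$ of $Z$ we have $\varrho\le s$, and all triangles meeting this neighborhood have inradius at least $1/\Lambda$.

**(G2)** There is a set $G_Z$, consisting of $Z^\circ$ and one gate for each side of $Z$ on $\partial\Omega^n$, such that

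$$\sum_T\|\nabla\bar q\|_{L^2(T)}^2+\sum_E\|[\bar q]\|_{L^2(E)}^2\le\Lambda\|q\|_{*,Z}^2\qquad\text{for all }q\in Q. \tag{5.1}$$

Here $T$ and $E$ range over the triangles and interior edges that meet $G_Z$, and $[\bar q]$ is the jump.

By Lemma 2.2, goodness is decided by the nodes within distance $3s$ of $Z$.

**Lemma 5.1.** *For every $\varepsilon_0>0$ there are $s$ and $\Lambda$, independent of $n$, such that each block is bad with probability at most $\varepsilon_0$.*

*Proof.* Cover $Z^\circ$ by $O(s^2)$ squares of half-side $t/5$ centered in it. The conclusions of Theorem 4.1 hold for all of them with probability at least $1-Cs^2e^{-ct}$.

On a boundary side of $Z$, choose at least $cs/t$ gates at mutual distances greater than $8t$. For each, consider the corresponding copy of $F_t$, together with the event that $\varrho\le t$ on its rectangle of equations. By Lemmas 2.2 and 4.2, these events are independent, and their probabilities are bounded below for large $s$. At least one of them occurs with probability $1-e^{-cs/t}$ or more.

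Thus, with probability tending to one as $s\to\infty$, the bound on $\varrho$ in (G1) holds and there is a set $G_Z$ on which every $q$ with $\|q\|_{*,Z}=0$ is flat. Fix a large $s$. On this event, finite dimensionality gives (G1) and (5.1) with some finite random constant. Up to translation, there are only finitely many types of blocks and of positions of the boundary near them. A single large $\Lambda$ therefore serves all blocks. □

Let $G$ be the union of the sets $G_Z$ over the good blocks. The components of the closure of $\Omega^n\setminus G$ are called *islands*. They are unions of closed unit squares, so distinct islands are at distance at least one.

For each island $I$, choose a smallest square $S_I\subset\overline{\Omega^n}$, with integer vertices and sides parallel to the axes, that contains all points of $\Omega^n$ within distance one of $I$. Let $L_I$ be its side, and define

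$$W=1+\sum_I L_I^{2k+4}\,\mathbf 1_{S_I}.$$

**Lemma 5.2.** *Given $\varepsilon>0$, one can choose $\varepsilon_0$ so that $\sup_{n,x}\mathbb E\,W(x)^\gamma<\infty$ for every $\gamma\ge1$, and*

$$\mathbb E\Big|\bigcup_IS_I\Big|\le\varepsilon n^2+Cn .$$

*Proof.* A path in an island that avoids the bad blocks stays in the boundary strip of width $t$ and cannot cross a gate. Its diameter is at most $C_1s$, where $C_1$ is an absolute constant that we enlarge as needed. Hence there are two cases. Either $I$ lies in the boundary strip and $L_I\le C_1s$, or $I$ contains a chain of at least $\max\{1,L_I/(C_1s)\}$ distinct bad blocks, with consecutive blocks at distance at most $C_1s$.

If $x\in S_I$ in the second case, then for some $i\ge\max\{1,L_I/(C_1s)\}$ such a chain of length $i$ starts within distance $2C_1is$ of $x$. There are at most $C_2^i$ possible chains, with $C_2$ absolute. By (4.1), each is bad with probability at most $\varepsilon_0^{c_0i}$.

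For small $\varepsilon_0$, the sum of these bounds over $i\ge1$ is at most $\varepsilon$. This proves the area estimate. It also shows that $L(x)=\max\{L_I:x\in S_I\}$, taken to be zero if there is no such $I$, has an exponential tail uniformly in $x$ and $n$. At most $CL(x)^2$ squares $S_I$ contain $x$. Thus $W(x)\le1+CL(x)^{2k+6}$. □

The next lemma takes the place of a Fortin operator.

**Lemma 5.3.** *Let $0\le j\le k$, and let $\mathbf v\in H^{j+1}(\Omega^n)^2\cap H_0^1(\Omega^n)^2$ be divergence free on every $S_I$. Then there is $\mathbf v_h\in\mathbf V_h$ such that*

$$(\operatorname{div}(\mathbf v-\mathbf v_h),\bar q)=0\quad\text{for all }q\in Q,\qquad |\mathbf v-\mathbf v_h|_1^2\le C\int_{\Omega^n}W\,|D^{j+1}\mathbf v|^2. \tag{5.2}$$

*The constant $C$ depends only on $k$, $s$ and $\Lambda$.*

*Proof.* Denote the last integral by $\mathcal E^2$. On $S_I$, write $\mathbf v=\operatorname{curl}\psi_I$. The set $S_I\cap\partial\Omega^n$ is empty or is a connected union of sides of $S_I$. We may therefore assume that $\psi_I$ and $\nabla\psi_I$ vanish on it. Apply the Bramble–Hilbert compactness argument within the subspace having these boundary conditions. After scaling, it gives a polynomial $\pi_I$ of degree $j+1$, with the same boundary conditions, such that

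$$\|\psi_I-\pi_I\|_{H^{j+2}(S_I)}\le CL_I^{j+2}|\mathbf v|_{H^{j+1}(S_I)}.$$

Choose smooth functions $\chi_I$ with uniformly bounded derivatives, equal to one near $I$ and supported within distance $1/3$ of it. Their supports are disjoint. Put

$$\tilde{\mathbf v}=\mathbf v-\sum_I\operatorname{curl}\big(\chi_I(\psi_I-\pi_I)\big).$$

This field vanishes on the boundary, has the same divergence as $\mathbf v$, and equals $\operatorname{curl}\pi_I$ near $I$. Also, $\|\mathbf v-\tilde{\mathbf v}\|_{j+1}\le C\mathcal E$.

Let $\mathbf w_h$ be a Scott–Zhang interpolant [20] of $\tilde{\mathbf v}$, with the averaging edges chosen as follows. At a vertex, use an edge disjoint from $G$ whenever there is one. Otherwise, use a boundary edge if the vertex is on the boundary, and any edge if it is not. Since $\operatorname{curl}\pi_I$ vanishes where $I$ touches the boundary, we have $\mathbf w_h\in\mathbf V_h$.

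A triangle or edge disjoint from $G$ lies in one island, so $\mathbf e=\tilde{\mathbf v}-\mathbf w_h$ vanishes on it. The other triangles and their neighbors have bounded size and shape by (G1). Consequently,

$$\|\mathbf e\|_1\le C|\tilde{\mathbf v}|_{j+1}\le C\mathcal E .$$

Integration by parts gives

$$(\operatorname{div}\mathbf e,\bar q)=-\sum_T\int_T\mathbf e\cdot\nabla\bar q+\sum_E\int_E[\bar q]\,\mathbf e\cdot\mathbf n,$$

and only triangles and interior edges meeting $G$ contribute. By the trace inequality and (5.1),

$$|(\operatorname{div}\mathbf e,\bar q)|\le C\mathcal E\Big(\sum_{Z\text{ good}}\|q\|_{*,Z}^2\Big)^{1/2}\le C\mathcal E\,\|q\|_* .$$

The last inequality follows by testing with the sum of the local Riesz representatives, whose supports have bounded overlap.

By duality, there is $\mathbf z_h\in\mathbf V_h$ with $|\mathbf z_h|_1\le C\mathcal E$ and $(\operatorname{div}\mathbf z_h,q)=(\operatorname{div}\mathbf e,\bar q)$ for all $q\in Q$. The field $\mathbf v_h=\mathbf w_h+\mathbf z_h$ satisfies (5.2). □

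*Proof of Theorem 2.1.* Fix $s$ and $\Lambda$ by Lemmas 5.1 and 5.2, taking $\varepsilon=1$ for part (i). If $n<s$, the theorem follows from the energy bound for $\mathbf u_h$, with $\Omega_h=\emptyset$. Assume that $n\ge s$.

*Approximation of the velocity.* Apply Lemma 5.3 with $j=k$ to the dilation of $\mathbf u$. The resulting field lies in $\mathbf V_{h,0}$, and for $k\ge2$ it is exactly divergence free. Taking expectations and scaling back, we get

$$\mathbb E\inf_{\mathbf v_h\in\mathbf V_{h,0}}|\mathbf u-\mathbf v_h|_1^2\le Ch^{2k}\|\mathbf u\|_{k+1}^2. \tag{5.3}$$

*Approximation of the pressure.* Extend $p$ to $H^k(\mathbb R^2)$ and dilate. Convolve with a smooth kernel, supported in the unit disc, that reproduces $P_{k-1}$. The result $\tilde p$ satisfies $\|p-\tilde p\|\le C|p|_k$. Let $p_I\in Q_h$ be its Lagrange interpolant of degree $k$ in case (EO), and the elementwise projection of that interpolant in case (SV).

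Interpolation and projection reproduce $P_{k-1}$, and their maximum norms do not depend on the shape of the triangle. Hence

$$|\tilde p-p_I|(x)+|\tilde p-\bar p_I|(x)\le C\varrho(x)^k\,|p|_{H^k(\{y:\,|y-x|\le\varrho(x)+1\})}.$$

Square this bound, take expectations using Lemma 2.2, and integrate in $x$. On $\Omega$ this gives

$$\mathbb E\big(\|p-p_I\|^2+\|p-\bar p_I\|^2\big)\le Ch^{2k}\|p\|_k^2. \tag{5.4}$$

*Part* (i). For $\mathbf v_h\in\mathbf V_{h,0}$, put $\mathbf w=\mathbf u_h-\mathbf v_h$. By (2.1)–(2.3),

$$|\mathbf w|_1^2\le a(\mathbf u-\mathbf v_h,\mathbf w)+b(\mathbf w,p-p_I).$$

Since $\|\operatorname{div}\mathbf w\|\le|\mathbf w|_1$, it follows that

$$|\mathbf u-\mathbf u_h|_1\le(1+M_a)|\mathbf u-\mathbf v_h|_1+\|p-p_I\|.$$

Now (5.3) and (5.4) give (2.4). In case (SV) we have $\operatorname{div}\mathbf w=0$, so the pressure term is absent.

*Part* (ii). Scale $W$ and the squares $S_I$ back to $\Omega$, and set $\Omega_h=\Omega\setminus\bigcup_IS_I$. Lemma 5.2 gives the area bound.

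Let $r'>2$ be the exponent conjugate to $r$, and define $\gamma$ by $1/\gamma+2/r'=1$. Take $g\in L^{r'}(\Omega_h)$ with mean zero and extend it by zero. By Bogovskii's theorem [11, Chapter III], $g=\operatorname{div}\mathbf v$ for some $\mathbf v\in W_0^{1,r'}(\Omega)^2$ with $\|\nabla\mathbf v\|_{L^{r'}}\le C\|g\|_{L^{r'}}$. Lemma 5.3 with $j=0$ is invariant under scaling. Together with Hölder's inequality, it gives, for $q\in Q$,

$$(g,\bar q)=(\operatorname{div}\mathbf v_h,q)\le C\|W\|_{L^\gamma}^{1/2}\|g\|_{L^{r'}}\|q\|_* .$$

Therefore

$$\inf_c\|\bar q-c\|_{L^r(\Omega_h)}\le C\|W\|_{L^\gamma}^{1/2}\|q\|_* .$$

This also holds for every $q\in Q_h$, because for $k\ge2$ we have $\bar q\in Q$ and $\|\bar q\|_*=\|q\|_*$. For $q=p_h-p_I$, the equations give

$$\|q\|_*\le M_a|\mathbf u-\mathbf u_h|_1+\|p-p_I\|.$$

The Cauchy–Schwarz inequality, Lemma 5.2, (2.4) and (5.4) now yield (2.5). □

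**Remark 5.4.** Let $d\ge3$ and $\psi\in H^{d+1}(\Omega)\cap H_0^2(\Omega)$. Apply (5.3) in case (SV), with $k=d-1$, to $\operatorname{curl}\psi$. It shows that the $C^1$ splines of degree $d$ on $\mathcal T_h$ approximate $\psi$ in $H^2$ with root mean square error at most $Ch^{d-1}\|\psi\|_{d+1}$.

## 6. Lack of LBB Stability

Let $k=1$. The discrete inf-sup constant used in [3] is

$$m_h=\inf_{0\ne q\in R_h\operatorname{div}\mathbf V_h}\frac{\|q\|_*}{\|q\|}.$$

The space $R_h\operatorname{div}\mathbf V_h$ is the orthogonal complement in $Q_h$ of the modes with $\|q\|_*=0$, so $m_h>0$.

**Proposition 6.1.** *For $P_1$–$P_1$ on $\mathcal T_h$, the constant $m_h$ tends to zero in probability as $h\to0$.*

*Proof.* Work on $\Omega^n$, let $B$ be its concentric square of half-side $n/8$, and fix a large $\rho$. In a sufficiently large fixed box, each of two patterns occurs with positive probability. One is a rigid configuration whose triangles belong to the mesh. The other is a small perturbation of a patch of radius $2\rho$ of the equilateral lattice. By independence, both occur inside $B$ with probability tending to one.

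By Theorem 4.1, with probability tending to one, every mode with $\|q\|_*=0$ is flat on $B$. Such a mode is constant on the rigid configuration. If two adjacent triangles have the same mean of $q$, then $q$ has equal values at their opposite vertices. Thus the mode is constant on all of $B$.

Color the vertices of the lattice patch with the values $\kappa=1,-1,0$ so that each triangle has all three. Let $\tau$ be the radial tent function of height one and radius $\rho$ centered in the patch. Let $q$ have nodal values $\tau(\kappa-\beta)$, with $\beta$ chosen so that $\int q=0$. The elementwise means of the interpolant of $\tau\kappa$ are $O(1/\rho)$, so $\beta=O(1/\rho)$. Hence

$$\|q\|_*\le\|\bar q\|\le C,\qquad \|q\|\ge c\rho .$$

The function $q$ has mean zero and is supported in $B$, so it belongs to $R_h\operatorname{div}\mathbf V_h$. Therefore $m_h\le C/\rho$ with probability tending to one, and $\rho$ is arbitrary. □

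**Remark 6.2.** For $k=1$, shape regularity cannot replace randomness. Take the uniform mesh of $\Omega$ with parallel diagonals. Its only divergence free piecewise linear field with zero boundary values is zero. Split every triangle $T$ at its barycenter, and let $\varphi_T$ be the new hat function. Write $\mathbf u_h=\mathbf v_0+\sum_T\mathbf c_T\varphi_T$, with $\mathbf v_0$ piecewise linear on the unsplit mesh. Then

$$0=(\operatorname{div}\mathbf u_h,\varphi_T)=\tfrac13|T|\operatorname{div}\mathbf v_0|_T .$$

Thus $\mathbf v_0=0$, and $\|\mathbf u_h\|\le Ch|\mathbf u_h|_1\to0$ for all data.

## 7. Conclusion

On Poisson–Delaunay meshes of a square, unstabilized equal order elements approximate smooth Stokes and Oseen velocities at the optimal rate in mean square. In particular, the limit of the fixed parameter Uzawa iteration of [3] with the $P_1$–$P_1$ pair has an accurate velocity on these meshes, although the pair is not uniformly stable. The projected pressure has the same order in $L^r$, $r<2$, outside a set of small area.

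The constants obtained are very large, because the proof uses only rare clusters, and they should not be read as predictions for practical meshes. We have not bounded the pressure on the exceptional set or the number of Uzawa steps. The argument depends on Lemma 3.1, which is a planar result, and the three dimensional case is not covered.
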